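# How Many Uses of a Noisy Channel Does a Bit Commitment Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winter, Nascimento and Imai showed that every non-trivial discrete memoryless channel allows bit commitment. We determine, up to universal constant factors, how many channel uses this takes. For a channel with finite alphabets, let $\gamma$ be its squared Hellinger distance, on the worst input, to the nearest trivial channel. Committing to one bit with errors $1/10$ takes $\Theta(1/\gamma)$ uses, with constants independent of the alphabets. The lower bound allows unlimited noiseless communication in both directions. The matching scheme uses none in its commit phase, and it commits to $k$ bits with errors $2^{-k}$ in $O(k/\gamma)$ uses.

Tossing one coin with bias $1/10$ also takes $\Theta(1/\gamma)$ uses, and $\gamma$ is given, up to a constant factor, by a convex program.

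## 1 Introduction

Alice wants to give Bob a sealed answer, yes or no, to be opened tomorrow. Bob must not be able to read it today, and Alice must not be able to change it overnight. They can talk for free, and they can rent a noisy line which is billed by the symbol. How many symbols do they have to pay for?

This is the commitment problem of Blum [2]. Without computational assumptions it cannot be solved by noiseless communication. Crépeau and Kilian [3] showed that a binary symmetric channel suffices; see also [4, 5]. Winter, Nascimento and Imai [1] then treated all discrete memoryless channels $W:\mathcal X\to\mathcal Z$. They identified a class of *trivial* channels and proved that every other channel allows commitment. They also found the asymptotic rate, which is $\max H(X|Z)$ once redundant inputs are removed.

The rate does not answer the question above. A binary symmetric channel with crossover probability near $1/2$ has commitment capacity near $1$, yet a few uses of it achieve almost nothing. The explicit error bound of [1, Proposition 8] is informative only for block lengths above $|\mathcal X|^8|\mathcal Z|^4/\eta^4$. Here $\eta$ is the least distance of a row of $W$ from the convex hull of the other rows.

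Later work gave efficient protocols [6], a single-shot converse for correlated observations [7], and lower bounds for many separately opened commitments [8]. It also treated channels partly controlled by a cheater [9, 10] and channels with quantum outputs [11]. To our knowledge, none of it gives bounds on the block length that match uniformly over all channels.

We show that the alphabet sizes and $\eta$ can be removed altogether. Up to universal constants, the block length is the inverse squared Hellinger distance from $W$ to the trivial channels (Theorem 2). Thus commitment becomes possible at the block length at which $W$ can first be distinguished from each trivial channel.

Several ingredients are borrowed.

- The use of a wiretap code [12] with large minimum distance comes from [1]. Codes have also been used to amplify weak commitments [13].
- The lower bound is a quantitative form of the simulation argument of Damgård, Kilian and Salvail [5].
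- Testing against a convex set in Hellinger distance goes back to Le Cam and Birgé; see [14].
- The main step, Proposition 6, takes a maximal family of distinguishable inputs and separately controls its error. This plan is modelled on Kitaev's dimension-free analysis of almost idempotent channels [15], though we use none of his results.

Section 2 states the theorem. Section 3 gives the scheme and Section 4 the lower bound. Examples follow in Section 5 and open questions in Section 6. The appendix contains the facts about distances and linear codes that we need.

## 2 Definitions and main result

All alphabets are finite. A channel $W:\mathcal X\to\mathcal Z$ is a stochastic matrix whose *rows* $W_x$ are the output distributions. Channels are composed from left to right. For distributions $U,V$ and a function $f$ on $\mathcal Z$, put
$$U(f)=\sum_z U(z)f(z),\qquad h^2(U,V)=1-\sum_z\sqrt{U(z)V(z)},$$
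$$\omega(U,V)=\sum_z\min\{U(z),V(z)\}=1-\tfrac12\|U-V\|_1 .$$
We call $\omega$ the *overlap*.

We use the model of [1]. Alice has a message $a$ and private randomness $M$, and Bob has private randomness $N$. In the *commit phase* Alice uses $W$ $n$ times. Before, between and after these uses, the parties may exchange any finite amount of noiseless messages, and all choices may be adaptive. In the *reveal phase* Alice announces an *opening* $(a,M)$, and Bob tests it against his view.

The protocol is *$\epsilon$-concealing* if:

- **(A)** For every strategy of Bob and any two messages, his views after the commit phase are within total variation distance $\epsilon$.

It is *$\delta$-binding* if both of the following hold:

- **(B1)** When both parties are honest, Bob accepts with probability at least $1-\delta$, for every message.
- **(B2)** Let Alice follow any strategy in the commit phase and then compute from her view two openings with different messages. The probability that both pass honest Bob's test is at most $\delta$.

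Let $n_{\rm com}(W)$ be the least $n$ for which one bit can be committed with $\epsilon=\delta=1/10$.

**Definition 1.** As in [1], a channel is *trivial* if the extreme points of the convex hull of its rows have pairwise disjoint supports. Define
$$\gamma(W)=\min_{T}\ \max_x\ h^2(W_x,T_x),$$
where $T$ ranges over the trivial channels from $\mathcal X$ to $\mathcal Z$.

A channel $T$ is trivial exactly when there are disjoint sets $D_m\subset\mathcal Z$ and letters $x_m$ such that $T_{x_m}(D_m)=1$ and every row is a mixture of the $T_{x_m}$. The trivial channels therefore form a finite union of closed sets. So the minimum exists, and $\gamma(W)=0$ only for trivial $W$.

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every non-trivial channel $W$.*

1. *For every integer $k\ge1$ there is a $2^{-k}$-concealing and $2^{-k}$-binding commitment to $k$-bit strings with $n\le Ck/\gamma(W)$. Its commit phase uses no noiseless communication.*
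2. *If $\epsilon+3\delta<1$, every $\epsilon$-concealing and $\delta$-binding bit commitment has*
$$n\ge\frac{(1-\epsilon-3\delta)^2}{72\,\gamma(W)} .$$

*In particular,*
$$\frac1{200\,\gamma(W)}\le n_{\rm com}(W)\le\frac{4C}{\gamma(W)} .$$

So, at errors $1/10$, interaction saves at most a constant factor in the block length.

The set of trivial channels is not convex. However, $\gamma$ can be replaced by
$$\rho(W)=\min_{D}\ \max_x\ h^2\bigl(W_x,(WDW)_x\bigr),$$
which minimises a convex function over all channels $D:\mathcal Z\to\mathcal X$.

**Corollary 3.** *There is a universal constant $C'$ such that $\rho(W)/9\le\gamma(W)\le C'\rho(W)$ for every channel $W$.*

The coin tossing capacity is compared with the commitment capacity in [1]. We can compare the costs of a single instance. Let $n_{\rm c.t.}(W)$ be the least number of uses in a protocol where each party outputs $0$, $1$ or "abort", and where, for each $c\in\{0,1\}$:

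- two honest parties both output $c$ with probability at least $2/5$;
- no cheater can make the honest party output $c$ with probability above $3/5$.

**Corollary 4.** *For non-trivial $W$ we have $n_{\rm c.t.}(W)=\Theta(1/\gamma(W))$, with universal constants.*

Part 1 of the theorem follows from Propositions 6 and 7. Part 2 and the corollaries are proved in Section 4. We have not tried to optimise any constant.

## 3 A scheme meeting the Hellinger bound

We look for two random ways of using the channel once, labelled $0$ and $1$. Their outputs should overlap, and each should come with a penalty that exposes false claims.

**Definition 5.** Let $\alpha,g\in(0,1]$ and $B\ge1$. An *$(\alpha,g,B)$-test family* consists of disjoint finite sets $S_0,S_1$, a distribution $\pi_b$ on each $S_b$, and for every $s\in S_0\cup S_1$ a letter $x_s$ and a function $t_s:\mathcal Z\to[-B,B]$. We require the following, for every row $U$ of $W$:

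- **(T1)** $U(t_s)\ge0$ and $W_{x_s}(t_s)=0$ for all $s$.
- **(T2)** $U(t_s)+U(t_{s'})\ge g$ for all $s\in S_0$ and $s'\in S_1$.
- **(T3)** $U(t_s^2)\le B\bigl(\alpha g+U(t_s)\bigr)$ for all $s$.
- **(T4)** The distributions $Q_b=\sum_{s\in S_b}\pi_b(s)W_{x_s}$ satisfy $\omega(Q_0,Q_1)\ge\alpha$.

By (T2), no input supports claims to both labels cheaply. By (T1), Alice cannot offset the expected penalty at one position by a gain at another.

**Proposition 6.** *Every non-trivial channel $W$ has an $(\alpha,g,B)$-test family with $B=10^7$ and $\alpha g\ge10^{-4}\gamma(W)$.*

*Proof.* The idea is to take as many letters as can be told apart from a single output. If $W$ is far from trivial, then either these letters are confused fairly often, or some row is far from the convex hull of their rows. In the latter case we find inputs that can be tested against each other. Their outputs must overlap, since otherwise one more letter could be told apart.

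A *code of size $K$* consists of letters $x_1,\dots,x_K$ and functions $d_m:\mathcal Z\to[0,1]$ with $\sum_m d_m=1$. Its *error* is $\max_m W_{x_m}(1-d_m)$. A code with error at most $1/3$ has distinct letters. Hence there is a largest size $K\ge1$ for which such a code exists.

Among the codes of this size, choose one with the least error $\xi$, which exists by compactness. We may assume that each $x_m$ maximises $W_x(d_m)$ over $x$, as this cannot increase the error. Write
$$P_m=W_{x_m},\qquad u_m=1-d_m,\qquad \xi_m=P_m(u_m)\le\xi\le\tfrac13 .$$
For every row $U$, the choice of $x_m$ and the inequality $u_m^2\le u_m$ give
$$U(u_m-\xi_m)\ge0,\qquad U\bigl((u_m-\xi_m)^2\bigr)\le U(u_m)\le U(u_m-\xi_m)+\xi. \tag{1}$$

We use the triangular discrimination $\Delta$ and its variational form $J_f$ from Lemma 9 in the appendix. In particular $2h^2\le\Delta\le4h^2$. Let $\mathcal P$ be the convex hull of the $P_m$, and put
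$$R=\max_x\ \min_{P\in\mathcal P}\Delta(W_x,P)\le2 .$$

We need two estimates. The first is
$$\gamma(W)\le R+4\xi. \tag{2}$$
The sets $D_m=\{d_m>1/2\}$ are disjoint, and $P_m(D_m^c)\le2\xi<1$. Let $P_m'$ be $P_m$ conditioned on $D_m$, so that $h^2(P_m,P_m')\le2\xi$. For each $x$, take a point $\sum_m c_mP_m$ of $\mathcal P$ that is $\Delta$-nearest to $W_x$, with $c_m=1$ if $x=x_m$. Set $T_x=\sum_m c_mP_m'$. Then $T$ is trivial. The triangle inequality and joint convexity give $h^2(W_x,T_x)\le2(R/2+2\xi)$, which proves (2).

The second estimate holds for all rows $U,V$ and all $m$:
$$\Delta(U,V)\le112R+50\,(U+V)(u_m). \tag{3}$$
Let $P=\sum_jc_jP_j$ be $\Delta$-nearest to $U$, so that $h^2(U,P)\le R/2$. For $j\ne m$ we have $P_j(u_m)\ge P_j(d_j)\ge2/3$. Also $P\le2U+2(\sqrt P-\sqrt U)^2$ pointwise. Hence
$$\tfrac23(1-c_m)\le P(u_m)\le2U(u_m)+2R .$$
Since $h^2(P,P_m)\le1-c_m$, the triangle inequality gives $h^2(U,P_m)\le7R+6U(u_m)$. The same holds for $V$. Now (3) follows from $\Delta(U,V)\le8h^2(U,P_m)+8h^2(V,P_m)$.

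Finally, define
$$G_m=\max_{U,V\text{ rows}}\bigl[\Delta(U,V)-100\,(U+V)(u_m)\bigr].$$
There are three cases.

**Case 1: $R\le800\xi$.** By (2), $\gamma(W)\le804\xi$, so $\xi>0$.

No decoder for $x_1,\dots,x_K$ has error below $\xi$. By the minimax theorem there is a prior $\pi$ under which every decoder has average error at least $\xi$. With $w_m(z)=\pi(m)P_m(z)$ and $w=\sum_mw_m$, this says
$$\sum_z\bigl(w(z)-\max_mw_m(z)\bigr)\ge\xi .$$

Assign each $m$ independently and uniformly to $S_0$ or $S_1$, and let $w^b=\sum_{m\in S_b}w_m$. At every $z$ with $w(z)>0$,
$$\mathbb E\min\{w^0,w^1\}\ge\frac{\mathbb E[w^0w^1]}{w}=\frac{w^2-\sum_mw_m^2}{4w}\ge\frac{w-\max_mw_m}4 .$$
So some partition has $\sum_z\min\{w^0,w^1\}\ge\xi/4$, and both its parts have positive probability. Let $\pi_b$ be $\pi$ conditioned on $S_b$. Then $Q_b\ge w^b$, so (T4) holds with $\alpha=\xi/4$.

Take $t_m=u_m-\xi_m$ and $g=1/3$. For $m\ne m'$ we have $t_m+t_{m'}\ge1-2\xi\ge g$, which gives (T2). Conditions (T1) and (T3) follow from (1), as $\xi=12\alpha g$. Finally, $\alpha g\ge\gamma(W)/9648$.

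In the remaining cases $R>800\xi$. Thus $R>0$, $\xi<1/400$, and $\gamma(W)\le2R$.

**Case 2: $R>800\xi$, and $G_m\ge R/2$ for some $m$.** Write $G=G_m$ and $u=u_m$, and let the rows $U_0,U_1$ attain $G$. Take $S_b=\{b\}$, with a letter whose row is $U_b$. Choose $f$ with $|f|\le1$ and $J_f(U_0,U_1)=\Delta(U_0,U_1)$. Put
$$\varphi_b=2(-1)^bf-f^2-100u,\qquad t_b=U_b(\varphi_b)-\varphi_b,\qquad \alpha=\tfrac1{10},\qquad g=\tfrac R2 .$$
Then $|t_b|\le206$ and $\alpha g\ge\gamma(W)/40$.

For all rows $U,V$,
$$U(\varphi_0)+V(\varphi_1)=J_f(U,V)-100\,(U+V)(u)\le G,$$
with equality at $(U_0,U_1)$. So $U_b$ maximises $U(\varphi_b)$, which gives (T1). Also $t_0+t_1=G+2f^2+200u\ge g$, which gives (T2).

For (T3), fix a row $U$, and put $\theta=U(t_0)$ and $v=(U+U_1)(u)$. Then $\theta=G-J_f(U,U_1)+100v$. Together with $G\ge0$ and (3), this gives
$$100v-\theta\le J_f(U,U_1)\le\Delta(U,U_1)\le112R+50v .$$
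Hence $50v\le112R+\theta$. By Lemma 9,
$$U(f^2)\le4\Delta(U,U_1)-2J_f(U,U_1)\le448R+2\theta .$$
Since $\varphi_0^2\le18f^2+20000u$, we get $U(\varphi_0^2)\le53000R+436\theta$. The case $U=U_0$ shows that $U_0(\varphi_0)^2\le53000R$. Therefore
$$U(t_0^2)\le212000R+872\theta\le10^7(\alpha g+\theta).$$
The argument for $t_1$ is symmetric.

For (T4), suppose that $\omega(U_0,U_1)<1/10$. With $A=\{U_0>U_1\}$, this means $U_0(A^c)+U_1(A)<1/10$. From $G\ge0$ and $\Delta\le2$ we have $U_b(u)\le1/50$. Replace the $m$-th letter of the code by the letters of $U_0$ and $U_1$, with decoding functions $d_m1_A$ and $d_m1_{A^c}$. Each has error at most $1/50+1/10<1/3$. This contradicts the maximality of $K$.

**Case 3: $R>800\xi$, and $G_m<R/2$ for all $m$.** Let $V=W_{x_*}$ attain the maximum defining $R$. The function $J_f(V,P)$ is concave in $f\in[-1,1]^{\mathcal Z}$ and affine in $P\in\mathcal P$. By Lemma 9 and the minimax theorem, there is a single $f$ with $|f|\le1$ such that $J_f(V,P)\ge R$ for all $P\in\mathcal P$.

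Take $S_0=\{*\}$ and $S_1=\{1,\dots,K\}$, and put
$$\varphi=2f-f^2,\qquad t_*=V(\varphi)-\varphi,\qquad t_m=100(u_m-\xi_m),\qquad \alpha=\tfrac1{10},\qquad g=\tfrac R4 .$$
Then $|t_s|\le100$ and $\alpha g\ge\gamma(W)/80$.

By (1), each $t_m$ satisfies (T1). It also satisfies (T3), because $U(t_m^2)\le100U(t_m)+13R$.

For every row $U$ and every $P\in\mathcal P$,
$$\Delta(U,P)\ge J_f(U,P)=J_f(V,P)-U(t_*)\ge R-U(t_*). \tag{4}$$
First let $P$ be $\Delta$-nearest to $U$. The left side is then at most $R$, so $U(t_*)\ge0$. As $V(t_*)=0$, this is (T1) for $t_*$. With the same $P$, Lemma 9 gives
$$U(f^2)\le4R-2\bigl(R-U(t_*)\bigr)=2R+2U(t_*) .$$
As $\varphi^2\le9f^2$, we obtain $V(\varphi)^2\le18R$, and then $U(t_*^2)\le72R+36U(t_*)$. This gives (T3) for $t_*$.

Next take $P=P_m$ in (4). Since $G_m<R/2$ and $200\xi_m\le R/4$,
$$R-U(t_*)\le\Delta(U,P_m)\le\tfrac R2+100\bigl(U(u_m)+\xi_m\bigr)\le\tfrac{3R}4+U(t_m),$$
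which is (T2).

For (T4) we need some $P\in\mathcal P$ with $\omega(V,P)\ge1/10$, whose weights will be $\pi_1$. Suppose there is none. We have
$$\omega(V,P)=\min_{d:\mathcal Z\to[0,1]}\bigl[V(1-d)+P(d)\bigr].$$
So the minimax theorem gives one $d$ with $V(1-d)+P_m(d)<1/10$ for all $m$. Add $x_*$ to the code with decoding function $d$, and replace each $d_m$ by $(1-d)d_m$. The new code has size $K+1$ and error at most $\xi+1/10<1/3$. This again contradicts the maximality of $K$. ∎

We now turn a test family into a protocol. Given $k$, let $\ell=\lceil3/\alpha\rceil\le4/\alpha$, and let $L$ be the least even integer with $L\ge5\cdot10^5Bk/g$. We use $n=\ell L$ positions, divided into $L$ blocks of length $\ell$.

Each $s\in S_b$ has *label* $b$. The *parity word* of a sequence $s^n$ is the element of $\mathbb F_2^L$ whose $j$-th entry is the sum of the labels in block $j$. Take codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^L$ from Lemma 10. Identify the $2^k$ messages $a$ with the cosets $c_a+\mathcal C_0$ in $\mathcal C_1$, and put $\tau=gL/160$.

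> *Commit phase.* Alice picks $c\in c_a+\mathcal C_0$ uniformly. She picks bits $b_1,\dots,b_n$ uniformly, subject to block $j$ having parity $c_j$ for every $j$. She draws $s_i\sim\pi_{b_i}$ independently and sends $x_{s_1},\dots,x_{s_n}$. Bob receives $z^n$.
>
> *Reveal phase.* Alice announces $a$ and $s^n$. Bob accepts if and only if the parity word of $s^n$ lies in $c_a+\mathcal C_0$ and $\sum_it_{s_i}(z_i)\le\tau$.

**Proposition 7.** *For any $(\alpha,g,B)$-test family and any integer $k\ge1$, this protocol is $2^{-k}$-concealing and $2^{-k}$-binding, and $n\le3\cdot10^6Bk/(\alpha g)$.*

*Proof.* The bound on $n$ is immediate from the choice of $\ell$ and $L$.

*Concealing.* Bob sends nothing, so only the distribution of $Z^n$ matters. Let $Q=(Q_0+Q_1)/2$, and let $\beta=(Q_0-Q_1)/(Q_0+Q_1)$ on the support of $Q$. Then $Q_b=Q\cdot(1+(-1)^b\beta)$. Moreover $Q(\beta)=0$, and (T4) gives $Q(\beta^2)\le Q(|\beta|)\le1-\alpha$.

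Let $\beta_j$ be the product of $\beta(z_i)$ over block $j$. Under $Q^{\otimes n}$ the $\beta_j$ are independent, with mean $0$ and second moment at most $(1-\alpha)^\ell\le e^{-3}$.

Given $c$, the density of $Z^n$ with respect to $Q^{\otimes n}$ is $\prod_j(1+(-1)^{c_j}\beta_j)$. Averaging over the coset, the density given $a$ is
$$1+\sum_{0\ne w\in\mathcal C_0^\perp}(-1)^{w\cdot c_a}\prod_{j:\,w_j=1}\beta_j .$$
The terms of the sum are orthogonal in $L^2(Q^{\otimes n})$. So its squared norm is at most $\sum_{0\ne w\in\mathcal C_0^\perp}e^{-3|w|}\le2^{-2k}$. By Cauchy–Schwarz, the distribution of $Z^n$ is within $\ell_1$-distance $2^{-k}$ of $Q^{\otimes n}$ for every $a$. This proves (A).

*Binding.* Fix any input $y^n$ and any claim $s^n$. Put
$$\Sigma=\sum_it_{s_i}(Z_i),\qquad \mu=\mathbb E\Sigma\ge0,\qquad \lambda=\frac1{1280B}.$$
We use (T3), the bound $\alpha n\le4L$, and $e^v\le1+v+v^2$ for $|v|\le1$. They give
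$$\mathbb E\,e^{\pm\lambda\Sigma}\le e^{\pm\lambda\mu+\lambda^2B(\alpha gn+\mu)}\le e^{\pm\lambda\mu+\lambda\mu/2+\lambda\tau/2}.$$
Note that $\lambda\tau/2=gL/(409600B)\ge k$. Markov's inequality now yields
$$\Pr\{\Sigma>\tau\}\le e^{-k}\ \text{ if }\mu=0,\qquad \Pr\{\Sigma\le\tau\}\le e^{-k}\ \text{ if }\mu\ge4\tau .$$
For honest Alice $\mu=0$ by (T1), which proves (B1).

A cheating Alice receives no messages. So we may fix her input $y^n$ and her two openings, and we may assume that both openings pass the coset check. Their parity words are then distinct words of $\mathcal C_1$, which differ in more than $L/20$ places. Hence the two claims have different labels at more than $L/20$ positions.

By (T1) and (T2), the two expected penalties add up to at least $gL/20=8\tau$. One of them is at least $4\tau$, and that opening passes with probability at most $e^{-k}$. This proves (B2). ∎

## 4 Lower bounding the number of channel uses

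**Proposition 8.** *Every $\epsilon$-concealing and $\delta$-binding bit commitment with $n$ uses of $W$ satisfies*
$$\epsilon+3\delta+2\sqrt{2n\rho(W)}\ge1 .$$

Either party alone can turn $W$ into $WDW$, and in doing so learns the letter that enters the second copy of $W$. For the purposes of an attack, that letter might as well be public.

*Proof.* Let $D$ attain $\rho=\rho(W)$, and put $\zeta=\sqrt{2n\rho}$. In *experiment $a$*, both parties run their honest programs with message $a$, but each channel use is replaced by
$$X_i\xrightarrow{\,W\,}\widetilde Z_i\xrightarrow{\,D\,}Y_i\xrightarrow{\,W\,}Z_i .$$
The *record* $\Gamma$ consists of $Y^n$ and all noiseless messages. We make three observations.

(i) *In either experiment, Bob accepts with probability at least $1-\delta-\zeta$.* Fix $a$, $M$ and $N$. Then $X_i$ is a function of $Z^{i-1}$. Compare the distributions of $Z^n$ in the experiment and in the real protocol. Summing over $z_n,z_{n-1},\dots,z_1$ in turn shows that they satisfy $1-h^2\ge(1-\rho)^n$. Their total variation distance is thus at most $\sqrt{1-(1-\rho)^{2n}}\le\zeta$. Now apply (B1).

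(ii) *The distributions of $\Gamma$ in the two experiments are within $\epsilon$.* A cheating Bob can realise the experiment over the real channel. He receives $\widetilde Z_i$, samples $Y_i$ and $Z_i$ himself, and feeds $Z_i$ to his honest program. His view contains $\Gamma$, so (A) applies.

(iii) *Given $\Gamma$, the pair $(N,Z^n)$ is independent of $M$, and its distribution does not depend on $a$.* Indeed, the joint distribution of $(M,N,Z^n,\Gamma)$ has the form
$$\phi_a(M,\Gamma)\,\psi(N,Z^n,\Gamma). \tag{5}$$
Here $\phi_a$ is the product of the probability of $M$, the factors $(WD)_{X_i}(Y_i)$, and the indicator that Alice's messages follow her program. Likewise $\psi$ is the product of the probability of $N$, the factors $W_{Y_i}(Z_i)$, and the indicator that Bob's messages follow his.

Now let a cheating Alice realise experiment $0$ over the real channel. She samples $\widetilde Z_i$ and $Y_i$ herself and sends $Y_i$, so she knows $\Gamma$. She then draws $M'$ from the conditional distribution of $M$ given $\Gamma$ in experiment $1$, choosing it arbitrarily if this is undefined.

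By (ii) and (iii), the distribution of $(M',N,Z^n,\Gamma)$ is within $\epsilon$ of that of $(M,N,Z^n,\Gamma)$ in experiment $1$. By (i), the openings $(0,M)$ and $(1,M')$ both pass with probability at least $1-2(\delta+\zeta)-\epsilon$. By (B2), this is at most $\delta$. ∎

*Proof of Theorem 2, part 2, and of Corollary 3.* Let the trivial channel $T$ attain $\gamma=\gamma(W)$, and let $T_{x_m}$ be its distinct extreme rows. Let $D$ send the support of $T_{x_m}$ to $x_m$, and act arbitrarily elsewhere. Then $TDT=T$.

Consider the sequence
$$(WDW)_x,\qquad (TDW)_x,\qquad (TDT)_x=T_x,\qquad W_x .$$
Consecutive terms are at Hellinger distance at most $\sqrt\gamma$. For the first pair this is data processing, and for the second it is joint convexity. Hence $\rho(W)\le9\gamma$, and Proposition 8 gives part 2.

For non-trivial $W$, Proposition 8 gives $n_{\rm com}(W)\rho(W)\ge0.045$. Part 1 with $k=4$ gives $n_{\rm com}(W)\le4C/\gamma$. So $\gamma\le100C\rho(W)$. For trivial $W$ both quantities vanish. ∎

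*Proof of Corollary 4.* For the upper bound we use Blum's reduction [2]. Alice commits to a random bit, Bob announces a random bit, Alice opens, and the outcome is the sum modulo $2$. With $\epsilon=\delta=1/10$, honest parties agree on each value with probability at least $0.45$. By (A) and (B2), a cheater obtains a given value with probability at most $0.55$. So $n_{\rm c.t.}(W)\le n_{\rm com}(W)$.

For the lower bound, run a coin tossing protocol in the experiment above. Both parties output $0$ with probability at least $2/5-\zeta$. Regard each $Y_i$ as a public message from Alice. The factorisation (5) holds for every prefix of the record. So, given a prefix, the distribution of an honest party's next message or output does not depend on the other party's strategy.

We apply the standard product argument for noiseless protocols (see [16]). For a prefix of positive probability, let $p$ be the conditional probability that both honest parties output $0$. Let $p_A$ be the best probability with which Alice can make Bob output $0$ from there, keeping to records of positive probability. Define $p_B$ symmetrically.

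For a complete record, $p=p_Ap_B$ by conditional independence. When Alice speaks next, $p$ and $p_B$ are averages over her message with the same weights, while $p_A$ is a maximum. The symmetric statement holds when Bob speaks next. Backward induction gives $p\le p_Ap_B$ at the start.

Both cheating strategies can be run over the real channel, as in the proof of Proposition 8. Hence $2/5-\zeta\le(3/5)^2$, and so $n\ge1/(1250\rho(W))\ge1/(11250\gamma(W))$. ∎

## 5 Examples

**1. Binary inputs.** Let $\nu=\min\{h^2(W_0,W_1),\,\omega(W_0,W_1)\}$. Then
$$\nu/4\le\gamma(W)\le\nu .$$
Indeed, a trivial channel with two inputs has either equal rows or disjointly supported rows.

With equal rows, the least distance from $W$ lies between $h^2(W_0,W_1)/4$ and $h^2(W_0,W_1)$. With rows supported in $A$ and $A^c$, the distance is at least $\frac12\max\{W_0(A^c),W_1(A)\}\ge\omega/4$. When $W_0\ne W_1$, conditioning on $A=\{W_0>W_1\}$ and on its complement gives distance at most $\omega$.

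For the binary symmetric channel with crossover probability $0<p<1/2$, we obtain
$$n_{\rm com}=\Theta\!\left(\frac1{p(1-2p)^2}\right).$$
For small $p$, the crossover probabilities $p$ and $1/2-p$ both give total variation distance $p$ from the trivial channels. The costs are $\Theta(1/p)$ and $\Theta(1/p^2)$, so total variation cannot replace the Hellinger distance in Theorem 2.

The erasure channel with erasure probability $0<p\le1/2$ has $\gamma=\Theta(p)$, and its commitment capacity is $p$ by [1]. So the rate $\Omega(\gamma)$ in part 1 cannot be improved in general.

**2. A bounded number of letters is not enough.** Let the inputs be the non-vertical lines in $\mathbb F_q^2$, and let the output be a uniform point on the line. As in Rivest's scheme [17], Alice commits to a slope by choosing the intercept at random. This takes one use, and it is $0$-concealing and $1/q$-binding.

Now restrict the channel to any $j\le q$ letters. Deleting the intersection points shows that the restricted channel has $\gamma\le j/q$. It therefore needs at least $q/(200j)$ uses. So Theorem 2 cannot be proved by selecting a bounded number of good inputs.

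**3. Small errors need not cost more.** Theorem 2 fixes the block length at constant errors. The following channels show that $\gamma$ does not determine the further cost of making the errors small.

Fix integers $r,q\ge2$, and write $[r]=\{1,\dots,r\}$. An output is a tuple $(j,v_0,v_1,p)\in[r]\times[q]^3$. Its coordinates are independent and uniform, except as specified by the input letter:

- A *plain* letter $(w_0,w_1)\in[q]^2$ sets $v_0=w_0$ and $v_1=w_1$.
- A *marked* letter $(b,w,\kappa,\sigma)\in\{0,1\}\times[q]\times[r]\times[q]$ sets $v_b=w$. It also sets $p=\sigma$ whenever $j=\kappa$.

Making $p$ always uniform changes each row by at most $1/r$ in total variation. The resulting channel is trivial, with the plain letters as extreme rows. So $\gamma\le1/r$, and even errors $1/10$ require $r/200$ uses. Yet $r$ uses give a $0$-concealing and $1/q$-binding bit commitment, however large $q$ is.

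To commit to $a$, Alice sends $r$ independent uniform marked letters with $b=a$. Bob then announces $j_1,\dots,j_r$. Call position $i$ a *hit* if the announced $j_i$ equals $\kappa_i$, and let $p_0=(1-1/r)^r<1/2$. Alice sends a bit $f$. If there is no hit, then $f=a$. Otherwise $f=a$ with probability $(1/2-p_0)/(1-p_0)$.

To open $a$, Alice must state the coordinate $v_a$ of every output. If $a\ne f$, she must also name one position and state its coordinate $p$. Honest Alice can always do this, because $a\ne f$ implies a hit.

The outputs are uniform and independent of $a$ and of the $\kappa_i$. So, whatever Bob sees and announces, the probability of no hit is $p_0$, and $f$ is a fair bit. The protocol is thus $0$-concealing.

If a cheating Alice sends a marked letter, one of her two openings requires her to guess a uniform coordinate $v_{1-b}$. If she sends only plain letters, the opening of $1-f$ requires her to guess a uniform coordinate $p$. Either guess succeeds with probability $1/q$.

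## 6 Discussion

The division into trivial and non-trivial channels in [1] is stable, uniformly in the alphabets. The Hellinger distance to the trivial class determines the cost of one commitment, or one coin toss, at errors $1/10$ up to universal constants. The constants in our proof are very large, and it would be useful to know their true size.

The construction starts from a largest code for one channel use, and we give no efficient way to find it. Since $\rho(W)$ is the value of a convex program, one may ask whether a test family can be computed efficiently too.

The best error exponent for a single commitment is raised as a question in [1]. Theorem 2 gives exponent $\Omega(\gamma)$ and rate $\Omega(\gamma)$ at the same time, for every non-trivial channel. It does not determine the exponent, and Example 3 shows that the attainable errors depend on more than $n\gamma$.

We also leave open whether the same law holds for oblivious transfer, and for channels with quantum outputs when the Bures distance replaces the Hellinger distance.

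## Appendix: Distances and codes

We use the following standard facts [14]. The function $h$ is a metric. Its square is jointly convex and does not increase under a channel. Moreover,
$$h^2(U,V)\le\tfrac12\|U-V\|_1\le\sqrt{1-\bigl(1-h^2(U,V)\bigr)^2}.$$
If $V$ is supported in $A$, then $h^2(U,V)\ge1-\sqrt{U(A)}$. Equality holds when $V$ is $U$ conditioned on $A$.

Define
$$\Delta(U,V)=\sum_z\frac{(U(z)-V(z))^2}{U(z)+V(z)},\qquad J_f(U,V)=2(U-V)(f)-(U+V)(f^2),$$
with the convention $0/0=0$.

**Lemma 9.** *We have $2h^2\le\Delta\le4h^2$ and $\Delta\le2$. For every real function $f$,*
$$J_f(U,V)\le\Delta(U,V),\qquad (U+V)(f^2)\le4\Delta(U,V)-2J_f(U,V).$$
*The first of these is an equality for $f^*=(U-V)/(U+V)$, which satisfies $|f^*|\le1$.*

*Proof.* Each non-zero term of $\Delta$ equals $(\sqrt U-\sqrt V)^2$ times the factor $(\sqrt U+\sqrt V)^2/(U+V)$, which lies in $[1,2]$. Each term is also at most $|U-V|$. This proves the bounds on $\Delta$.

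Completing the square gives $J_f=\Delta-(U+V)\bigl((f-f^*)^2\bigr)$. Finally,
$$(U+V)(f^2)=4J_{f/2}-2J_f\le4\Delta-2J_f .\qquad ∎$$

The last lemma is a standard random coding argument. We write $|w|$ for the Hamming weight.

**Lemma 10.** *Let $L$ be even and $1\le k\le L/10$. There are linear codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^L$, of dimensions $L/2$ and $L/2+k$, such that every non-zero word of $\mathcal C_1$ has weight above $L/20$ and*
$$\sum_{0\ne w\in\mathcal C_0^\perp}e^{-3|w|}\le2^{-2k}.$$

*Proof.* Choose the nested pair uniformly at random. A fixed non-zero word lies in $\mathcal C_1$ with probability at most $2^{k-L/2}\le2^{-0.4L}$. It lies in $\mathcal C_0^\perp$ with probability at most $2^{-L/2}$.

The binary entropy of $1/20$ is below $0.29$, so at most $2^{0.29L}$ words have weight at most $L/20$. The first property therefore fails with probability at most $2^{-0.11L}<1/2$.

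The sum has expectation at most $2^{-L/2}(1+e^{-3})^L\le2^{-0.4L}\le2^{-4k}$. By Markov's inequality, the second property fails with probability at most $1/4$. So some pair has both properties. ∎

## References

[1] A. Winter, A. C. A. Nascimento, H. Imai, "Commitment capacity of discrete memoryless channels", Cryptography and Coding 2003; arXiv:cs/0304014.

[2] M. Blum, "Coin flipping by telephone: a protocol for solving impossible problems", SIGACT News 15, 1983.

[3] C. Crépeau, J. Kilian, "Achieving oblivious transfer using weakened security assumptions", FOCS 1988.

[4] C. Crépeau, "Efficient cryptographic protocols based on noisy channels", EUROCRYPT 1997.

[5] I. Damgård, J. Kilian, L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions", EUROCRYPT 1999.

[6] H. Imai, K. Morozov, A. C. A. Nascimento, A. Winter, "Efficient protocols achieving the commitment capacity of noisy correlations", ISIT 2006.

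[7] H. Tyagi, S. Watanabe, "Converses for secret key agreement and secure computing", arXiv:1404.5715.

[8] S. Ranellucci, A. Tapp, S. Winkler, J. Wullschleger, "On the efficiency of bit commitment reductions", ASIACRYPT 2011.

[9] C. Crépeau, R. Dowsley, A. C. A. Nascimento, "On the commitment capacity of unfair noisy channels", arXiv:1905.10921.

[10] J. Wu, M. Hayashi, M. Tomamichel, "String commitment from unstructured noise", arXiv:2501.00281.

[11] M. Hayashi, N. A. Warsi, "Commitment capacity of classical-quantum channels", arXiv:2201.06333.

[12] A. D. Wyner, "The wire-tap channel", Bell System Technical Journal 54, 1975.

[13] K.-M. Chung, F.-H. Liu, C.-J. Lu, B.-Y. Yang, "Efficient string-commitment from weak bit-commitment", ASIACRYPT 2010.

[14] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[15] A. Kitaev, "Almost-idempotent quantum channels and approximate $C^*$-algebras", arXiv:2405.02434.

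[16] E. Hänggi, J. Wullschleger, "Tight bounds for classical and quantum coin flipping", TCC 2011.

[17] R. L. Rivest, "Unconditionally secure commitment and oblivious transfer schemes using private channels and a trusted initializer", manuscript, 1999.
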